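# SINGULAR SOLUTIONS THAT CANNOT BE PERTURBED AWAY: AN ENTROPY THRESHOLD FOR ROBINSON'S REGULARITY ON A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a small perturbation of a constrained equation can make all its solutions regular in the sense of Robinson. For finitely many equations with Lipschitzian derivative on a convex compact set in a Hilbert space, the worst-case answer changes when the metric entropy of the set at scale $r$ reaches the order $1/r$. If the entropy is $O(r^{-1}|\ln r|^{-\beta})$ with $\beta>2$, then after a generic linear perturbation all solutions are regular for almost every right-hand side. With entropy $O(r^{-1})$, this can fail. For every $p>1$ there is a set of entropy $O(r^{-p})$ on which a quadratic equation keeps a singular solution under every perturbation that is small in $C^{1,1}$. The same persistence occurs for a quadratic equation under box constraints in $L^2$. Without constraints, it occurs for a quartic polynomial on a certain separable reflexive Banach space, under perturbations small in $C^4$. In particular, Thom's transversality theorem fails for real functions on that space.

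**Key words.** constrained equation, singular solution, Robinson's regularity, generic property, Sard's theorem, metric entropy

**AMS subject classifications.** 49J53, 47J07, 58K05, 90C31

## 1. Introduction.

This paper concerns the constrained equation

$$F(x)=y,\quad x\in M, \tag{1.1}$$

where $M$ is a closed convex set in a Banach space $X$, and $F$ is a differentiable mapping into $\mathbb R^m$. A point $x\in M$ is *regular* if Robinson's condition

$$0\in\operatorname{int}F'(x)(M-x) \tag{1.2}$$

holds, and *singular* otherwise. Condition (1.2) is the standard source of Lipschitzian stability [19], error bounds, and Lagrange multipliers.

Arutyunov and Izmailov [1] gave conditions under which a singular solution survives wide classes of perturbations, for convex sets $M$ with no conical structure. We ask whether *the singularity itself* can survive. If it cannot, singular solutions are exceptional, and (1.2) may be assumed after an arbitrarily small change of the data. If it can, the theory of singular solutions is needed for an open set of problems.

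In finite dimensions, constraint qualifications are generic for sufficiently smooth nonlinear programs [22] and for tame problems [4, 11]. In infinite dimensions, Smale's theorem [21] requires Fredholm mappings, and these never act from an infinite-dimensional space into $\mathbb R^m$. Sard's theorem fails there for individual smooth mappings, as shown by Kupka [12]; see [14] for a recent example from control theory. It can be restored for smooth mappings with sufficiently good finite-dimensional approximations [13, 24]. Another line of work, for unconstrained mappings, removes critical values or critical points by perturbations that are small in $C^0$ or $C^1$ [2, 8, 10, 17]. We know of no earlier result that decides the question on general infinite-dimensional convex sets, and of no earlier example with finitely many equations that withstands all small smooth perturbations.

Let $\mathcal H(M,r)$ be the logarithm of the least number of closed balls of radius $r$ that cover $M$. For convex compact sets in a Hilbert space, and mappings with Lipschitzian derivative, we prove the following.

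- If $\mathcal H(M,r)=O(r^{-1}|\ln r|^{-\beta})$ with $\beta>2$, then for a generic linear operator $L$ and almost every $y$, all solutions of $F(x)+Lx=y$ in $M$ are regular (Theorem 4.1). Nothing is assumed about the boundary of $M$.
- This fails for some $M$ with $\mathcal H(M,r)=O(r^{-1})$, namely a set of pairs of monotone functions (Proposition 5.1).
- For every $p>1$ there are a set with $\mathcal H(M,r)=O(r^{-p})$ and a quadratic equation on it for which no perturbation small in $C^{1,1}$, linear or not, removes the singular solutions (Theorem 4.2).

Thus the exponent $1$ is critical, both for linear and for smooth perturbations. The threshold refers to the worst case over all sets of given entropy, and it does not classify individual sets. We do not know whether nonlinear perturbations always suffice when the entropy is $O(r^{-1})$.

Section 2 collects definitions and entropy estimates. Section 3 proves a counting lemma that replaces Sard's theorem, and section 4 contains the main results. Section 5 treats some constraint sets in function spaces, including box constraints. Section 6 shows that in a suitable Banach space, singular solutions can persist with no constraint at all.

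## 2. Preliminaries.

We write $B(x,r)$ for a closed ball and $\operatorname{mes}$ for Lebesgue measure. A set is *residual* if it contains a countable intersection of open dense sets.

By the separation theorem in $\mathbb R^m$, a point $x\in M$ is singular for a mapping $G$ if and only if there is $\lambda\neq0$ such that

$$\langle\lambda,\,G'(x)(x'-x)\rangle\ge0\quad\forall\,x'\in M. \tag{2.1}$$

We denote by $\operatorname{Sing}(G,M)$ the set of values of $G$ at its singular points.

For a compact set $S$, our entropy condition is

$$\mathcal H(S,r)=O\big(r^{-1}|\ln r|^{-\beta}\big)\ \text{ as } r\to0+,\ \text{ for some }\beta>2. \tag{2.2}$$

It holds in finite dimensions, and whenever $\mathcal H(S,r)=O(r^{-p})$ with $p<1$. It is inherited by subsets, finite products, and Lipschitzian images.

We use three known estimates.

**PROPOSITION 2.1.** (a) ([6]; see also [23, Theorem 2.6.9]) *If a subset of a Hilbert space can be covered by $O(r^{-\Delta})$ balls of radius $r$, where $\Delta>0$, then its closed convex hull has entropy $O(r^{-2\Delta/(2+\Delta)})$.*

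(b) ([3]) *A ball of the Sobolev space $H^s((0,1)^d)$, $s>0$, has entropy $O(r^{-d/s})$ in $L^2$.*

(c) ([3]; see also [23, Theorem 2.7.5]) *The set of nonincreasing functions from $(0,1)$ to $[0,1]$ has entropy $O(r^{-1})$ in $L^2$.*

## 3. Expanding set-valued mappings with small displacements.

In finite dimensions, comparison of volumes shows that a set-valued mapping which expands distances and moves points by a bounded amount cannot have many values at most points. Volume is not available here. Instead we iterate the mapping and count its orbits. The idea of bounding the number of branches by an entropy is familiar from dynamics [16].

**LEMMA 3.1.** *Let $E$ be a Hilbert space, let $W\subset E$ be a nonempty convex compact set satisfying (2.2), and let $\eta>0$.*

*Then there is $C>0$ with the following property. Let $D\subset E$ be a Borel set, and let $\Phi$ be a set-valued mapping from $D$ to $W$ such that*

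$$\|(\ell+w)-(\ell'+w')\|\ge\|\ell-\ell'\|\quad\forall\,\ell,\ell'\in D,\ w\in\Phi(\ell),\ w'\in\Phi(\ell'). \tag{3.1}$$

*Suppose that for some $k\ge1$ and $\delta>0$, every $\Phi(\ell)$ contains $k$ points at mutual distances at least $\delta$. Then every Borel probability measure $P$ on $E$ satisfies*

$$\inf_{\|a\|\le\eta}P(D-a)\le C/k.$$

*Proof.* For $j\ge0$, choose $\eta_j$ proportional to $(j+1)^{-\beta/2}$, with $\sum_j\eta_j=\eta$, and set $r_j=2^{-j}\eta_j$. By (2.2), $2^{-j}\mathcal H(W,r_j)=O(j^{-\beta/2})$. Hence

$$C=\exp\sum_{j\ge0}2^{-j}\mathcal H(W,r_j)$$

is finite. Fix mappings $Q_j:W\to E$ that take at most $\exp\mathcal H(W,r_j)$ values and satisfy $\|Q_j(w)-w\|\le r_j$.

We first attach a code to every finite sequence $(w_1,\dots,w_t)$ in $W$. A block of rank $j$ is a set $I=\{n2^j+1,\dots,(n+1)2^j\}$ with an integer $n\ge0$. For such a block contained in $\{1,\dots,t\}$, put

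$$q_I=Q_j\Big(2^{-j}\sum_{i\in I}w_i\Big).$$

This is well defined because $W$ is convex. The *code* of the sequence is the family of all these $q_I$. There are at most $t2^{-j}$ blocks of rank $j$, so sequences of length $t$ have at most $C^t$ codes.

The binary expansion of $t$ splits $\{1,\dots,t\}$ into blocks of distinct ranks. Let $c_t$ be the sum of $|I|q_I$ over these blocks, and let $s_t=w_1+\dots+w_t$, with $s_0=c_0=0$. Then

$$\|s_t-c_t\|\le\sum_j2^jr_j=\eta. \tag{3.2}$$

Let $\pi$ be the infimum in the statement. We construct finite sets $\mathcal W_t\subset W^t$, starting with the empty sequence. Suppose that $\mathcal W_t$ is given. By (3.2), if $\omega$ has distribution $P$, the expected number of sequences in $\mathcal W_t$ with $s_t-c_t+\omega\in D$ is at least $\pi|\mathcal W_t|$. Fix a point $\omega_t$ for which this number is at least $\pi|\mathcal W_t|$. For each such sequence, set

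$$\ell_t=s_t-c_t+\omega_t,$$

choose $k$ points of $\Phi(\ell_t)$ at mutual distances at least $\delta$, and append each of them to the sequence. The resulting sequences form $\mathcal W_{t+1}$. Thus $|\mathcal W_T|\ge(\pi k)^T$ for all $T$.

Take two distinct sequences in $\mathcal W_T$ with the same code, and mark the second by primes. For all $t\le T$ we have $c_t=c'_t$. Hence $\ell_t-\ell'_t=s_t-s'_t$ for $t<T$. At the first index where the sequences differ, their partial sums are at distance at least $\delta$. This distance never decreases afterwards, because by (3.1)

$$\|s_{t+1}-s'_{t+1}\|=\|(\ell_t+w_{t+1})-(\ell'_t+w'_{t+1})\|\ge\|s_t-s'_t\|.$$

Therefore, for the sequences with a given code, the points $s_T/T\in W$ are at mutual distances at least $\delta/T$. It follows that

$$(\pi k)^T\le C^T\exp\mathcal H\big(W,\delta/(3T)\big).$$

By (2.2), the entropy on the right is $o(T)$. Taking $T$th roots and letting $T\to\infty$ gives $\pi k\le C$. ∎

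## 4. Main results.

For a Hilbert space $X$, we identify the space $\mathcal L$ of continuous linear operators from $X$ to $\mathbb R^m$ with the Hilbert space $X^m$.

**THEOREM 4.1.** *Let $M$ be a convex compact set in a Hilbert space $X$, satisfying (2.2). Let $F$ be a mapping into $\mathbb R^m$ that is differentiable near $M$, with $F'$ Lipschitz-continuous on $M$.*

*Then the following hold:*

(a) *The set of $L\in\mathcal L$ with $\operatorname{mes}\operatorname{Sing}(F+L,M)=0$ is residual.*

(b) *The set of $(L,y)\in\mathcal L\times\mathbb R^m$ for which all solutions of $F(x)+Lx=y$, $x\in M$, are regular is open and dense.*

The proof associates a hypomonotone mapping with the singular solutions and applies Minty's change of variables [15]. That device also underlies finite-dimensional genericity results such as [7]. The contradiction comes from the fact that multipliers in (2.1) can be rescaled.

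*Proof.* By compactness of $M$ and of the unit sphere in $\mathbb R^m$, the set

$$\{(L,y)\mid y\in\operatorname{Sing}(F+L,M)\}$$

is closed. Hence (b) follows from (a). Moreover, the sets $\operatorname{Sing}(F+L,M)$ are compact and depend upper semicontinuously on $L$. So for every $\theta>0$ the set

$$\mathcal L_\theta=\{L\mid\operatorname{mes}\operatorname{Sing}(F+L,M)\ge\theta\}$$

is closed. It suffices to show that it has empty interior.

Suppose not. After adding a linear operator to $F$, we may assume that $B(0,\eta)\subset\mathcal L_\theta$ for some $\eta>0$. Set $E=\mathcal L\times\mathbb R^m$. For $\ell=(L,c)\in E$, write $G_\ell(x)=F(x)+Lx+c$, and define the closed set

$$D=\{(L,c)\mid\|L\|\le\eta,\ -c\in\operatorname{Sing}(F+L,M)\}.$$

For $x\in M$ and $\lambda\in\mathbb R^m$, put

$$z(x,\lambda)=(\lambda_1x,\dots,\lambda_mx,\lambda)\in E,$$

so that $\langle\ell,z(x,\lambda)\rangle=\langle\lambda,Lx+c\rangle$. For $\ell\in D$, let $\Psi(\ell)$ consist of all $z(x,\lambda)$ such that $x\in M$, $G_\ell(x)=0$, $1\le\|\lambda\|\le2$, and (2.1) holds for $G_\ell$. Scaling a unit multiplier by the factors in $[1,2]$ shows that $\Psi(\ell)$ contains a segment of length at least $1$.

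Take $z=z(x,\lambda)\in\Psi(\ell)$ and $z'=z(x',\lambda')\in\Psi(\ell')$, and set $b=1+\max_{\xi\in M}\|\xi\|$. Then $\|\lambda-\lambda'\|\le\|z-z'\|$, and

$$\|x-x'\|\le\|\lambda\|\,\|x-x'\|\le\|z-z'\|+\|\lambda-\lambda'\|\,\|x'\|\le b\|z-z'\|.$$

Let $\kappa>0$ be a common Lipschitz constant of $G_\ell$ and $G'_\ell$ on $M$ for all $\ell\in D$. Since $G_\ell(x)=G_{\ell'}(x')=0$, inequality (2.1) and Taylor's formula give

$$
\begin{aligned}
\langle\ell-\ell',z'\rangle&=\langle\lambda',G_\ell(x')-G_{\ell'}(x')\rangle\\
&=\langle\lambda,G_\ell(x')-G_\ell(x)\rangle+\langle\lambda'-\lambda,G_\ell(x')-G_\ell(x)\rangle\\
&\ge-\kappa\|x-x'\|^2-\kappa\|\lambda-\lambda'\|\,\|x-x'\|\\
&\ge-2\kappa b^2\|z-z'\|^2.
\end{aligned}
$$

Adding the symmetric inequality, we obtain, with $K=4\kappa b^2$,

$$\langle\ell-\ell',z-z'\rangle\le K\|z-z'\|^2.$$

Consequently,

$$\|\ell-\ell'-2K(z-z')\|^2=\|\ell-\ell'\|^2+4K\big(K\|z-z'\|^2-\langle\ell-\ell',z-z'\rangle\big)\ge\|\ell-\ell'\|^2.$$

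Thus $\Phi=-2K\Psi$ satisfies (3.1).

The set $M_0=\operatorname{conv}(M\cup(-M))$ is a Lipschitzian image of $M\times M\times[0,1]$. The values of $\Phi$ lie in $W=4K(M_0^m\times[-1,1]^m)$, which is therefore convex, compact, and satisfies (2.2). For every $k$, each $\Phi(\ell)$ contains $k$ points at mutual distances at least $2K/k$.

Choose $R$ such that $\operatorname{Sing}(F+L,M)\subset B(0,R)$ whenever $\|L\|\le\eta$. Let $P$ be the uniform distribution on $\{0\}\times B(0,R+\eta)\subset E$. If $a=(L,c)$ and $\|a\|\le\eta$, then $D-a$ contains $\{0\}\times(-\operatorname{Sing}(F+L,M)-c)$, and this set lies in the support of $P$. Lemma 3.1 now gives

$$\frac{\theta}{\operatorname{mes}B(0,R+\eta)}\le\frac Ck$$

for all $k$, with $C$ independent of $k$. This is a contradiction. ∎

Above the threshold, the conclusion fails even when nonlinear perturbations are allowed. The next result can be read as a covering theorem with a square root estimate, in which the covering is performed by singular solutions.

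**THEOREM 4.2.** *Let $p>1$. There exist a convex compact set $M$ in the unit ball $B$ of a separable Hilbert space, with $\mathcal H(M,r)=O(r^{-p})$, a point $\bar x\in M$, and constants $\varepsilon,C>0$, such that the following holds for*

$$F(x)=\|x\|^2-\|\bar x\|^2.$$

*Let $g$ be any real function differentiable near $B$, such that $|g(\bar x)|\le\varepsilon$, $\|\nabla g(\bar x)\|\le\varepsilon$, and $\nabla g$ is Lipschitz-continuous on $B$ with constant $\varepsilon$.*

*Then the equation $F(x)+g(x)=0$, $x\in M$, has a singular solution $x$ satisfying*

$$\|x-\bar x\|\le C\big(|g(\bar x)|^{1/2}+\|\nabla g(\bar x)\|\big). \tag{4.1}$$

Applying this to $g-y$ shows that if also $|g(\bar x)|\le\varepsilon/2$, then $\operatorname{Sing}(F+g,M)$ contains $[-\varepsilon/2,\varepsilon/2]$. The construction uses two Cantor sets, each of dimension slightly above $2$. It is in the spirit of Newhouse's persistent intersections of thick Cantor sets [18].

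*Proof.* Fix an integer $N\ge6$, and put

$$q=N^2,\qquad r_k=N^{-k},\qquad\varepsilon=\frac1{32q}.$$

Consider the alphabet $\{0,\dots,q-1\}\times\{1,\dots,64\}$. The first component $d(a)$ of a letter $a$ is called its *digit*. Let $X_1$ be the Hilbert space with an orthonormal basis $\{e_v\}$ indexed by nonempty finite words, and let $X=X_1\times X_1$.

For a word $v$ of length $k$ with last letter $a$, set

$$\rho_v=r_k\big(1+d(a)/q\big)^{1/2}\in[r_k,\sqrt2\,r_k].$$

For a finite or infinite word $\omega$, let $z(\omega)=\sum\rho_ve_v$, the sum being over all nonempty prefixes $v$ of $\omega$. If $v$ is a prefix of $\omega$ of length $k\ge0$, then

$$\|z(\omega)-z(v)\|^2\le\frac{2r_{k+1}^2}{1-1/q}\le\Big(\frac32r_{k+1}\Big)^2. \tag{4.2}$$

In particular, all points $(z(\omega^1),z(\omega^2))$ lie in $B$.

Let $Z$ be the set of $z(\omega)$ for infinite words $\omega$, let $M_1$ be its closed convex hull, and let $M=M_1\times M_1$. By (4.2), $Z$ is covered by $(64q)^k$ balls of radius $r_k$. Thus Proposition 2.1(a) applies with $\Delta=2+\ln64/\ln N$. For large $N$ we have $2\Delta/(2+\Delta)\le p$, which gives the required entropy bound.

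Choose two letters whose digits sum to $q-3$, and repeat each of them infinitely often. Let $\bar x\in M$ correspond to these two words, and let $\bar u_k$ correspond to their prefixes of length $k$. Summing a geometric series gives

$$-F(\bar u_k)=\|\bar x-\bar u_k\|^2=3r_{k+1}^2. \tag{4.3}$$

Set $G=F+g$. Let $\nabla_1,\nabla_2$ denote the partial gradients on the two factors of $X$. Let $P_v$ be the orthogonal projector in $X_1$ onto the coordinates indexed by proper extensions of $v$. A pair of words $(v^1,v^2)$ of length $k$ will be called *admissible* if $u=(z(v^1),z(v^2))$ satisfies

$$-\frac{G(u)}{r_{k+1}^2}\in\Big[\frac94,\frac{15}4\Big],\qquad\|P_{v^i}\nabla_ig(u)\|\le4\varepsilon r_k,\quad i=1,2. \tag{4.4}$$

*Step 1: starting pairs.* Suppose that

$$|g(\bar x)|\le\varepsilon r_k^2,\qquad\|\nabla g(\bar x)\|\le\varepsilon r_k. \tag{4.5}$$

By (4.3), $\|\bar x-\bar u_k\|\le r_k/3$. Hence $\|\nabla g(\bar u_k)\|\le2\varepsilon r_k$ and $|g(\bar u_k)|\le2\varepsilon r_k^2=r_{k+1}^2/16$. So the pair defining $\bar u_k$ is admissible. Condition (4.5) holds for $k=0$, and if it holds for some $k$, it holds for all smaller $k$.

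*Step 2: every admissible pair can be extended by one letter in each word to an admissible pair.* Let (4.4) hold, and write $r=r_{k+1}$ and $\theta=-G(u)/r^2$.

Call a letter $a$ *bad* for $i$ if the part of $\nabla_ig(u)$ indexed by $v^ia$ and its extensions has norm greater than $2\varepsilon r$. These parts are mutually orthogonal. By (4.4), fewer than $(4\varepsilon r_k)^2/(2\varepsilon r)^2=4q$ letters are bad for $i$. Hence there are fewer than $q/16$ digits all of whose $64$ letters are bad for $i$.

Let $s$ be an integer nearest to $q(\theta-2)-3$. Then $q/4-7/2\le s\le7q/4-5/2$. The number of ordered pairs of digits with sum $s$ is

$$\min\{s+1,\ 2q-1-s\}\ge q/4-5/2\ge q/8.$$

We can therefore choose letters $a^1,a^2$, with $a^i$ not bad for $i$, such that $d(a^1)+d(a^2)=s$.

Let $u^+$ correspond to $(v^1a^1,v^2a^2)$. The vector $u^+-u$ has two nonzero coordinates, each at most $\sqrt2\,r$. Thus $\|\nabla g(u^+)-\nabla g(u)\|\le2\varepsilon r$, which yields the second condition in (4.4) for the extended pair. Furthermore, $F(u^+)-F(u)=r^2(2+s/q)$, and

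$$|g(u^+)-g(u)|\le2(2\varepsilon r)(\sqrt2\,r)+\frac\varepsilon2(2r)^2\le8\varepsilon r^2=\frac{r^2}{4q}.$$

So $-G(u^+)/r_{k+2}^2$ differs from $q(\theta-2)-s$ by at most $1/4$, and hence from $3$ by at most $3/4$. This is the first condition in (4.4).

*Step 3: the limit point.* Let $k_0$ be the largest $k$ satisfying (4.5). Start from $\bar u_{k_0}$ and apply Step 2 repeatedly. We obtain infinite words $\omega^1,\omega^2$ whose prefixes of every length form an admissible pair. If (4.5) holds for all $k$, we use the words defining $\bar x$ instead.

Set $x=(z(\omega^1),z(\omega^2))\in M$. By (4.4), $G(x)=0$. If $k_0$ is finite, then (4.2) and (4.3) give $\|x-\bar x\|\le5r_{k_0+1}$. Since (4.5) fails for $k_0+1$, this proves (4.1) with $C=5/\varepsilon$.

It remains to show that $x$ is singular. Fix $i$ and an infinite word $\omega\ne\omega^i$. Let $v$ be the longest common prefix of $\omega$ and $\omega^i$, let $k$ be its length, and put $h=z(\omega^i)-z(\omega)$. Then

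$$P_vh=h,\qquad\|h\|\le3r_{k+1},\qquad\langle z(\omega^i),h\rangle=\|z(\omega^i)-z(v)\|^2\ge r_{k+1}^2.$$

By (4.2) and (4.4),

$$\|P_v\nabla_ig(x)\|\le4\varepsilon r_k+3\varepsilon r_{k+1}\le5\varepsilon Nr_{k+1}.$$

Therefore,

$$\langle\nabla_iG(x),h\rangle\ge(2-15\varepsilon N)r_{k+1}^2>0.$$

Passing to closed convex hulls and adding over $i$, we obtain (2.1) with $\lambda=-1$. ∎

## 5. Some particular cases.

Theorem 4.1 also gives information on noncompact sets: generically, singular solutions cannot be too smooth.

**COROLLARY 5.1.** *Let $M\subset L^2((0,1)^d)$ be any closed convex set. Let $F$ be a mapping into $\mathbb R^m$ that is differentiable near $M$, with $F'$ Lipschitz-continuous on bounded subsets of $M$.*

*Then for a residual set of $L$, and for almost every $y$, every solution of $F(x)+Lx=y$, $x\in M$, that belongs to $H^s$ for some $s>d$ is regular.*

*Proof.* Intersect $M$ with the closed balls of $H^s$ centered at $0$, for integer radii and rational $s>d$. This gives countably many convex compact sets, and they satisfy (2.2) by Proposition 2.1(b). By (2.1), a point that is singular with respect to $M$ is singular with respect to each of these sets that contains it. Apply Theorem 4.1(a) to each nonempty set. ∎

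*Remark 5.1.* Suppose that $X$ is a Banach space and $F=\widetilde F\circ S$, where $S$ is a continuous linear operator into a Hilbert space. Then $x$ is regular for $F$ on $M$ if and only if $Sx$ is regular for $\widetilde F$ on $SM$. If $\widetilde F$ and $SM$ satisfy the assumptions of Theorem 4.1, its conclusions hold with perturbations of the form $LS$. For example, the assumptions on $SM$ hold when $M$ is given by bounds on a control in $L^2(0,1)$ and $S$ is double integration.

We next show that the logarithmic factor in (2.2) cannot be dropped. Below, $\chi_A$ is the characteristic function of a set $A$, and $\chi_t=\chi_{(0,t)}$.

**PROPOSITION 5.1.** *Let $M_1\subset L^2(0,1)$ be the set of nonincreasing functions with values in $[0,1]$, and let $M=M_1\times M_1$, so that $\mathcal H(M,r)=O(r^{-1})$. Define*

$$F(u_1,u_2)=f(u_1)+f(u_2),\qquad f(u)=\int_0^1(3u-2u^2)\,dt.$$

*Then $[1/2,3/2]\subset\operatorname{Sing}(F+L,M)$ for every linear functional $L$ with $\|L\|\le1/20$.*

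*Proof.* Put $\varepsilon=1/20$, and take $a\in L^2(0,1)$ with $\|a\|\le\varepsilon$. Let $T$ be the closed set of $t\in[0,1]$ such that $|\int_s^ta|\le|s-t|$ for all $s\in[0,1]$. By the weak type inequality for the two one-sided maximal functions, the complement of $T$ has measure at most $2\varepsilon$.

The gradient $\nabla f(\chi_t)$ equals $-1$ on $(0,t)$ and $3$ on $(t,1)$. So for $t\in T$,

$$\langle\nabla f(\chi_t)+a,\ \chi_s-\chi_t\rangle\ge0\quad\forall\,s\in[0,1].$$

Since $M_1$ is the closed convex hull of the functions $\chi_s$, condition (2.1) holds at $\chi_t$ for $f+\langle a,\cdot\rangle$ on $M_1$, with $\lambda=1$.

The corresponding value is $\psi(t)=t+\int_0^ta$. The range of $\psi$ contains $[0,1-\varepsilon]$, and

$$\operatorname{mes}\psi([0,1]\setminus T)\le\int_{[0,1]\setminus T}(1+|a|)\le3\varepsilon.$$

Thus $V=\psi(T)$ covers $[0,1]$ except for a set of measure at most $4\varepsilon$.

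Apply this to the two components of $L$, obtaining sets $V_1$ and $V_2$. Then $V_1+V_2\subset\operatorname{Sing}(F+L,M)$. For $y\in[1/2,3/2]$, the interval $[0,1]\cap(y-[0,1])$ has length at least $1/2>8\varepsilon$. Hence $V_1$ meets $y-V_2$. ∎

The set in Theorem 4.2 was designed to have small entropy. Without that requirement, persistence already occurs for the most common control constraint.

**PROPOSITION 5.2.** *Let $M=\{u\in L^2(0,1)\mid0\le u\le1\}$ and $F(u)=\int_0^1(5u-4u^2)\,dt$. Let $g$ be differentiable near $M$. Assume that on $M$, the quantities $|g|$, $\|\nabla g\|$, and the Lipschitz constant of $\nabla g$ do not exceed $1/10$.*

*Then $[1/4,3/4]\subset\operatorname{Sing}(F+g,M)$.*

*Proof.* Fix $y\in[1/4,3/4]$. Measurable subsets of $(0,1)$, modulo null sets, form a complete metric space with the distance $\operatorname{mes}(A\triangle A')$. The function

$$\Gamma(A)=(F+g)(\chi_A)=\operatorname{mes}A+g(\chi_A)$$

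is continuous on this space, and it takes the value $y$ at some interval $(0,t)$. By Ekeland's principle [9], there is $A$ with $\Gamma(A)=y$ such that

$$\operatorname{mes}A'\le\operatorname{mes}A+\tfrac14\operatorname{mes}(A\triangle A')\quad\text{whenever }\Gamma(A')=y. \tag{5.1}$$

Set $\gamma=\nabla g(\chi_A)$. The gradient $\nabla F(\chi_A)$ equals $-3$ on $A$ and $5$ outside $A$. So (2.1) holds at $\chi_A$ with $\lambda=1$, provided that almost everywhere $\gamma\le3$ on $A$ and $\gamma\ge-5$ outside $A$.

Suppose that this fails. Then there are sets $E$ of arbitrarily small measure $\tau>0$ such that either $E\subset A$ and $\gamma>3$ on $E$, or $E\cap A=\emptyset$ and $\gamma<-5$ on $E$.

Let $S=\{t\notin A\mid|\gamma(t)|\le1/2\}$. We have $\operatorname{mes}A\le17/20$ and $\operatorname{mes}\{|\gamma|>1/2\}\le1/25$, so $\operatorname{mes}S>1/10$. For $D\subset S$ of measure $\sigma$, put $A'=(A\triangle E)\cup D$. Since $\|\chi_{A'}-\chi_A\|^2=\tau+\sigma$, Taylor's formula for $g$ gives

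$$\Gamma(A')-y\le-4\tau+\tfrac32\sigma+\tfrac1{20}(\tau+\sigma).$$

This is negative when $\sigma\le2\tau$. For $D=S$, the same formula gives $\Gamma(A')-y\ge\frac9{20}\operatorname{mes}S-o(1)$ as $\tau\to0$.

Hence, for small $\tau$, some $D=S\cap(0,t)$ satisfies $\Gamma(A')=y$ and $\sigma>2\tau$. Then

$$\operatorname{mes}A'-\operatorname{mes}A\ge\sigma-\tau>(\sigma+\tau)/3,$$

contradicting (5.1). ∎

## 6. Unconstrained equations.

The examples above rely on the boundary of $M$. We finish by showing that in a Banach space, a single polynomial equation can have persistent singular solutions with $M=X$.

Let $J$ be the set of rational numbers in $(0,1)$. Let $X$ consist of all families $u=(u_j)_{j\in J}$ for which

$$\|u\|=\max\Big\{\Big(\sum_jj\,u_j^2\Big)^{1/2},\ \Big(\sum_jj\,u_j^4\Big)^{1/4}\Big\}<\infty.$$

This is one of Rosenthal's spaces [20]. It is separable and reflexive, finitely supported families are dense in it, and a bounded sequence converges weakly if and only if it converges coordinatewise. It has an equivalent norm whose fourth power is a polynomial, so it has smooth bump functions.

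Define the continuous polynomial

$$F(u)=\sum_{j\in J}j\,\varphi(u_j),\qquad\varphi(t)=15t^4-32t^3+18t^2.$$

**THEOREM 6.1.** *Let $g$ be of class $C^4$ near $B=B(0,2)\subset X$, with $\|g^{(i)}(u)\|\le1/120$ for all $u\in B$ and $i=0,\dots,4$. Set $G=F+g$.*

*Then for every $y\in[1/10,1]$ there is $u\in\operatorname{int}B$ such that $G(u)=y$, $G'(u)=0$, and $G''(u)$ is positive semidefinite.*

In particular, the functions having a given $y\in[1/10,1]$ as a regular value are not dense, in the topology of uniform $C^4$ convergence on bounded sets or in any finer topology. In contrast, by [2], every continuous function on $X$ is a uniform limit of $C^1$ functions with no critical points.

Write $\varepsilon=1/120$ and $\rho(u)=\sum_jj(u_j^2+u_j^4)$. Since $\varphi'(t)=12t(5t-3)(t-1)$, direct computation gives

$$F\ge\rho/3,\qquad\varphi(1/2)=23/16,\qquad\min_{t\ge1/2}\varphi(t)=\varphi(1)=1. \tag{6.1}$$

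Also, $\rho(u)\le1$ implies $\|u\|^4\le\rho(u)$, and $\rho(u)<4$ implies $\|u\|<2$.

The next lemma combines a splitting of Brezis–Lieb type [5] with the standard averaging of multilinear forms over signs.

**LEMMA 6.1.** *Let $g$ be as in Theorem 6.1. Let $u^n\in B$ converge weakly to $u$, and put $h^n=u^n-u$.*

*Then*

$$0.9\,F(h^n)-o(1)\le G(u^n)-G(u)\le1.1\,F(h^n)+o(1).$$

*Proof.* We have $F(u+h^n)-F(u)-F(h^n)\to0$. This is clear when $u$ has finite support. It follows in general because $F$ is Lipschitz-continuous on bounded sets.

By (6.1), $4\varepsilon\rho\le F/10$. Passing to subsequences, it therefore suffices to show that if $\rho(h^n)\to\bar\rho$, then

$$\limsup_n|g(u^n)-g(u)|\le4\varepsilon\bar\rho. \tag{6.2}$$

This follows from continuity if $\bar\rho=0$, and from $|g|\le\varepsilon$ if $\bar\rho\ge1/2$.

Let $0<\bar\rho<1/2$, and expand $g$ at $u$ to third order. The linear term tends to zero, and the remainder is eventually at most $\varepsilon\rho(h^n)/24$ in absolute value. Put $A_i=g^{(i)}(u)$. After passing to a subsequence, we may assume that $A_i[h^n,\dots,h^n]\to\alpha_i$ for $i=2,3$. We may also assume that $\|h^n-\tilde h^n\|\to0$ for some $\tilde h^n$ with pairwise disjoint supports.

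Let $\nu=\lfloor1/\bar\rho\rfloor\ge1/(2\bar\rho)$. For a vector $\sigma$ of $\nu$ signs, set $h_\sigma=\sum_{a=1}^\nu\sigma_a\tilde h^{n+a}$. Then $\rho(h_\sigma)\to\nu\bar\rho\le1$ as $n\to\infty$, so $\|h_\sigma\|\le1+o(1)$. Let $\sigma,\tau$ be independent and uniformly distributed, and let $\sigma\tau$ be their componentwise product. Only diagonal terms survive the averaging, and hence

$$\mathbb E\,A_2[h_\sigma,h_\sigma]\to\nu\alpha_2,\qquad\mathbb E\,A_3[h_\sigma,h_\tau,h_{\sigma\tau}]\to\nu\alpha_3.$$

Thus $|\alpha_i|\le\varepsilon/\nu\le2\varepsilon\bar\rho$, which gives (6.2). ∎

*Proof of Theorem 6.1.* By Lemma 6.1, $G$ is weakly sequentially lower semicontinuous on $B$. So it attains its minimum on every nonempty closed convex subset of $B$.

We construct indices $j_1,j_2,\dots\in J$ such that the sets

$$C_n=\{u\in B\mid u_{j_i}\ge1/2,\ i=1,\dots,n\}$$

are nonempty, and the numbers $\gamma_n=\min_{C_n}G$ satisfy

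$$0<y-\gamma_{n+1}\le\tfrac12(y-\gamma_n),\qquad G>y\ \text{ on }\{u\in C_n\mid u_{j_{n+1}}=1/2\}. \tag{6.3}$$

To start, $C_0=B$ and $-\varepsilon\le\gamma_0\le g(0)<y$.

Suppose that $C_n$ is given and $\gamma_n<y$. Define $\mu\in(0,1)$ by $y=\gamma_n+1.2\mu$. Let $j$ run through a sequence of distinct elements of $J$ converging to $\mu$. Along this sequence, $u_j\to0$ for every fixed $u\in X$, and the coordinate vectors $e_j$ converge weakly to zero.

Let $u$ minimize $G$ on $C_n$. By (6.1),

$$\rho(u+e_j)\to\rho(u)+2\mu\le3(\gamma_n+\varepsilon)+2\mu\le3(y+\varepsilon)<4.$$

Thus, eventually, $u+e_j$ belongs to $C_n$ and has $j$th coordinate at least $1/2$. By Lemma 6.1,

$$G(u+e_j)\le\gamma_n+1.1\mu+o(1)<y. \tag{6.4}$$

Now take arbitrary points $v^j\in C_n$. Along a subsequence they converge weakly to some $v\in C_n$. Their $j$th coordinates $v^j_j$ are bounded, and $v_j\to0$. Since $F(v^j-v)\ge j\varphi(v^j_j-v_j)$, Lemma 6.1 gives

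$$G(v^j)\ge\gamma_n+0.9\mu\,\varphi(v^j_j)-o(1).$$

By (6.1), it follows that for all $j$ far enough along the sequence, and all $v\in C_n$,

$$v_j\ge1/2\ \Rightarrow\ G(v)\ge\gamma_n+0.6\mu,\qquad v_j=1/2\ \Rightarrow\ G(v)\ge\gamma_n+1.25\mu>y.$$

Together with (6.4), this gives (6.3) when $j_{n+1}$ is such an index.

By (6.3), $\gamma_n\to y$. Let $u$ be a weak subsequential limit of minimizers of $G$ on $C_n$. Then $u\in C_\infty=\bigcap_nC_n$ and $G(u)\le y$. On the other hand, $G\ge y$ on $C_\infty$. So $G(u)=y$, and $u$ minimizes $G$ on $C_\infty$.

No constraint is active at $u$. Indeed, $\rho(u)\le3(y+\varepsilon)<4$ gives $\|u\|<2$, and (6.3) gives $u_{j_n}>1/2$ for every $n$. Hence, for every finitely supported $\xi$, the point $u+t\xi$ lies in $C_\infty$ when $|t|$ is small. It follows that $G'(u)\xi=0$ and $G''(u)[\xi,\xi]\ge0$. Such $\xi$ are dense in $X$, and the proof is complete. ∎

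*Remark 6.1.* The proof depends on the geometry of $X$. We make no claim about smooth unconstrained equations in Hilbert spaces.

## REFERENCES

[1] A. V. Arutyunov and A. F. Izmailov, *Covering on a convex set in the absence of Robinson's regularity*, SIAM J. Optim., 30 (2020), pp. 604–629.

[2] D. Azagra and M. Jiménez-Sevilla, *Approximation by smooth functions with no critical points on separable Banach spaces*, J. Funct. Anal., 242 (2007), pp. 1–36.

[3] M. Sh. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), pp. 295–317.

[4] J. Bolte, A. Hochart, and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., 28 (2018), pp. 1867–1891.

[5] H. Brezis and E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc., 88 (1983), pp. 486–490.

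[6] B. Carl, *Metric entropy of convex hulls in Hilbert spaces*, Bull. London Math. Soc., 29 (1997), pp. 452–458.

[7] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[8] J. Eells and J. McAlpin, *An approximate Morse–Sard theorem*, J. Math. Mech., 17 (1968), pp. 1055–1064.

[9] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[10] M. García-Bravo, *Extraction of Critical Points of Smooth Functions on Banach Spaces*, preprint, arXiv:1905.04087, 2019.

[11] A. D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., 335 (2007), pp. 882–901.

[12] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc., 16 (1965), pp. 954–957.

[13] A. Lerario, L. Rizzi, and D. Tiberio, *Sard Properties for Polynomial Maps in Infinite Dimension*, preprint, 2024.

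[14] A. Lerario, L. Rizzi, and D. Tiberio, *A Sub-Riemannian Endpoint Map with No Regular Values*, preprint, arXiv:2609.05991, 2026.

[15] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[16] M. Misiurewicz and F. Przytycki, *Topological entropy and degree of smooth mappings*, Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys., 25 (1977), pp. 573–574.

[17] N. Moulis, *Approximation de fonctions différentiables sur certains espaces de Banach*, Ann. Inst. Fourier, 21 (1971), pp. 293–345.

[18] S. E. Newhouse, *Nondensity of axiom A(a) on $S^2$*, in Global Analysis, Proc. Sympos. Pure Math. 14, AMS, Providence, RI, 1970, pp. 191–202.

[19] S. M. Robinson, *Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 497–513.

[20] H. P. Rosenthal, *On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables*, Israel J. Math., 8 (1970), pp. 273–303.

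[21] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., 87 (1965), pp. 861–866.

[22] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[23] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[24] Y. Yomdin, *Approximational complexity of functions*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, Berlin, 1988, pp. 21–43.
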